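\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bw}{\mathsf{w}}
\newcommand{\bs}{\mathsf{s}}
\newcommand{\be}{\mathsf{e}}
\newcommand{\bn}{\mathsf{n}}

\title{Global minimization of concave gradient penalties:\\ a complexity threshold in the shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave penalties on the image gradient are widely used, but the resulting problems are solved by methods that do not guarantee a global minimum. We study two-dimensional denoising at a fixed regularization strength, in the scaling that is invariant under refinement of the pixel grid. For the generalized error function penalty, we show that the shape parameter $p$ determines the complexity. If $p\leq 1$, the problem can be globally minimized to accuracy $\varepsilon$ in time polynomial in the number of pixels, the number of input grey values and $\log(1/\varepsilon)$. The same algorithm handles the $\ell_q$, transformed $\ell_1$ and logarithmic penalties. If $p>1$, then at every sufficiently small fixed strength and for every $\alpha>0$, it is NP-hard to compute the minimum for an $n\times n$ image to within $n^{-\alpha}$. Thus the exponential-type penalty is tractable and the error function penalty is not, unless $\mathrm{P}=\mathrm{NP}$.
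\end{abstract}

\section{Introduction}

Total variation (TV) regularization \cite{rof} penalizes the $\ell_1$-norm of the image gradient. It is convex, but it reduces the contrast of edges. A standard remedy replaces the absolute value by a concave function $\Phi$ \cite{geman,nikolova}. Zhou \cite{zhou} proposed the generalized error function (GERF) family
\begin{align}
\Phi_{p,\sigma}(t)=\int_0^t e^{-(s/\sigma)^p}\,ds,\qquad p>0,\ \sigma>0,
\end{align}
which contains the exponential-type penalty (ETP, $p=1$) \cite{malek} and the error function penalty (ERF, $p=2$) \cite{guo}. That paper applies the penalty to the horizontal and vertical differences of an image, reports very accurate MRI reconstructions, and names denoising as a direction for further study.

Two questions remain. The recovery theory in \cite{zhou} concerns global minimizers, whereas its iteratively reweighted $\ell_1$ and difference of convex functions algorithms are local methods. Can a global minimizer be computed? Moreover, the shape $p$ is selected there by experiment, and $p=1$ and $p=2$ perform similarly. Does the shape change the problem in any essential way?

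We answer both questions for the denoising of an $n\times n$ image $f$ with values in $[0,1]$:
\begin{align}
\min_{u\in\mathbb{R}^{n\times n}}\ E_f(u):=\frac{1}{2n^2}\lVert u-f\rVert_2^2+\frac{\lambda}{n}\sum_{e}\Phi(|D_eu|). \label{model}
\end{align}
Here $e$ runs over the pairs of adjacent pixels and $D_eu$ is the difference across $e$. The weights $1/n^2$ and $1/n$ are the area and the side length of a pixel in the unit square, as in \cite[Eq.~(1.4)]{hvw}. A fixed $\lambda$ therefore describes the same model at every resolution. Table \ref{table:1} summarizes the outcome.

\begin{table}[h!]
\centering
\begin{tabular}{||c|c|c||}
\hline
Method & Penalty $\Phi(t)$ & Problem (\ref{model}) at fixed $\lambda$\\
\hline\hline
GERF with $p\leq1$, including ETP & $\Phi_{p,\sigma}(t)$ & polynomial time\\
$\ell_q$, $0<q<1$ & $t^q$ & polynomial time\\
Transformed $\ell_1$ \cite{zhangxin} & $(a+1)t/(a+t)$ & polynomial time\\
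Logarithm & $\log(1+t/a)$ & polynomial time\\
\hline
GERF with $p>1$, including ERF & $\Phi_{p,\sigma}(t)$ & NP-hard for $\lambda\leq\lambda_0$\\
Arctangent, hyperbolic tangent & $\arctan t$, $\tanh t$ & NP-hard for $\lambda\leq\lambda_0$\\
\hline
\end{tabular}
\caption{Complexity of global minimization. All parameters are fixed positive rationals, and $\lambda_0>0$ depends only on the penalty.}
\label{table:1}
\end{table}

\subsection{Contribution}
Our main result is that the complexity of (\ref{model}) changes exactly at $p=1$. It has three parts.
\begin{enumerate}[(i)]
\item Suppose that $\Phi''\leq-\kappa<0$ on $(0,1]$ and that the entries of $f$ are multiples of $1/H$. We construct a polynomially long list of segmentations, one of which carries an exact global minimizer. This gives an $\varepsilon$-minimizer in time $(nH\log(1/\varepsilon))^{O(1+(\kappa\lambda)^{-2})}$, up to a constant factor (Theorem \ref{thm:alg}). No assumption is made on the content of the image.
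\item Suppose that $-\Phi''(t)$ is comparable to $t^{p-1}$ with $p>1$. Then the problem is NP-hard at every fixed $\lambda\leq\lambda_0$, even at accuracy $n^{-\alpha}$ and with $H\leq n^\alpha$ (Theorem \ref{thm:hard}(a)).
\item For $p\leq1$ the problem is NP-hard when $\lambda$ is part of the input (Theorem \ref{thm:hard}(b)). Hence the running time in (i) cannot also be polynomial in $1/\lambda$, unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
The exponent in (i) is large. The algorithm is a complexity result, and we do not propose it as a practical solver.

\subsection{Related Work}
Polynomial algorithms for gradient-penalized denoising are known for convex penalties \cite{hochbaum,ishikawa} and for certain nonconvex penalties on chains and trees \cite{kpr}. One can also limit the concavity so that the whole objective stays convex \cite{lanza}, which in (\ref{model}) requires $\kappa\lambda=O(1/n)$. For metric penalties, expansion moves give approximation guarantees, while the Potts model with unrestricted data terms is NP-hard \cite{bvz}. Concave regularization with a general measurement matrix is strongly NP-hard for a broad class of penalties \cite{chen}. These results do not decide (\ref{model}) at fixed $\lambda$. We know of no earlier polynomial-time global algorithm for it with any of the penalties in Table \ref{table:1}, and of no earlier complexity threshold in the shape.

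The proofs use several existing ideas.
\begin{itemize}
\item Nikolova \cite{nikolova} used second-order optimality to study the edges produced by nonconvex penalties. Koepfler, Lopez and Morel \cite{klm} bounded the number of regions in the piecewise constant Mumford--Shah model by an isoperimetric argument. Giga et al.\ \cite{giga} bounded the number of jumps for concave jump costs on an interval. Lemma \ref{lem:regions} is a discrete estimate of this kind. Lemma \ref{lem:density} is an analogue of the upper density bound for Mumford--Shah minimizers \cite{david}.
\item Dynamic programming over cuts with few crossings comes from the geometric approximation schemes of Arora \cite{arora} and Mitchell \cite{mitchell}. Those schemes modify a solution to reduce its crossings. Here the exact minimizer already has few.
\item Our reduction passes through a planar spin system in a field, in the spirit of Barahona \cite{barahona}, and uses an error bound of Hoffman type \cite{hoffman}. The main difficulty is that all edge weights in (\ref{model}) are equal and only a bounded image $f$ can be chosen.
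\end{itemize}

\subsection{Terminologies and Outline}
Let $[n]=\{1,\dots,n\}$ with $n\geq2$, and let $V=[n]^2$ be the set of pixels. An \emph{edge} joins two horizontally or vertically adjacent pixels. The difference $D_eu$ is the value at the right or upper end of $e$ minus the value at the other end. An edge with $D_eu\neq0$ is a \emph{jump}. A \emph{region} of $u$ is a maximal connected set on which $u$ is constant. For $R\subset V$, $1_R$ is its indicator and $\partial R$ is the set of edges with exactly one end in $R$. Norms and inner products are unnormalized. We put $E^*(f)=\min_uE_f(u)$ and $t_\pm=\max\{\pm t,0\}$. An image has \emph{depth} $H$ if its entries belong to $\{0,1/H,\dots,1\}$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

Section 2 describes the penalties. Section 3 bounds the jumps of a global minimizer, and Section 4 turns these bounds into an algorithm. Section 5 proves hardness, and Section 6 concludes.

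\section{The Model}

\subsection{Properties of the Penalty}
A \emph{penalty} is a continuous, concave, nondecreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0<\Phi(1)$ that is $C^2$ on an open interval containing $(0,1]$. Every penalty is subadditive and satisfies $\Phi(t)\geq\Phi(1)t$ on $[0,1]$.

\begin{definition}
A penalty is $\kappa$-concave, for $\kappa>0$, if $\Phi''\leq-\kappa$ on $(0,1]$. It has shape $p>0$ if $\Phi'(0^+)=1$ and there are $c_1,c_2>0$ such that
\begin{align}
c_1t^{p-1}\leq-\Phi''(t)\leq c_2t^{p-1},\qquad 0<t\leq1. \label{shape}
\end{align}
\end{definition}

\begin{definition}
A penalty is effective if there is an integer $b\geq1$ with the following property. Given $\eta\in(0,1/2)$, one can compute, in time polynomial in $\log(1/\eta)$, all the coefficients of a rational polynomial $P$ with $|\Phi(s^b)-P(s)|\leq\eta$ for $s\in[0,1]$.
\end{definition}

We will use the following facts.
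\begin{itemize}
\item A penalty of shape $p\leq1$ is $c_1$-concave.
\item Since $-\Phi_{p,\sigma}''(t)=p\sigma^{-p}t^{p-1}e^{-(t/\sigma)^p}$, the GERF penalty has shape $p$, with $c_2=p\sigma^{-p}$ and $c_1=c_2\exp(-\sigma^{-p})$.
\item For rational $p$ and $\sigma$ the GERF penalty is effective. Take $b$ to be the denominator of $p$ and truncate the series
\[
\Phi_{p,\sigma}(t)=\sum_{k\geq0}\frac{(-1)^kt^{kp+1}}{k!\,(kp+1)\,\sigma^{kp}}.
\]
\item The $\ell_q$, transformed $\ell_1$ and logarithmic penalties are $\kappa$-concave for some $\kappa$, while $\arctan$ and $\tanh$ have shape $2$. With rational parameters, all of them are effective. For $\ell_q$ one takes a monomial. The others are analytic near $[0,1]$, so Chebyshev interpolation converges geometrically.
\end{itemize}

\subsection{Properties of the Minimum}

\begin{proposition}\label{prop:basic}
Let $\Phi$ be a penalty and let $f,f'\in[0,1]^V$.
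\begin{enumerate}[(a)]
\item Global minimizers of $E_f$ exist, and all of them lie in $[0,1]^V$.
\item $|E^*(f)-E^*(f')|\leq\lVert f-f'\rVert_\infty$.
\item Replacing each pixel of $f$ by an $L\times L$ square of copies does not change $E^*(f)$.
\end{enumerate}
\end{proposition}

{\bf Proof.} The energy is continuous and coercive. Clipping $u$ to $[0,1]$ increases no $|D_eu|$, and it strictly decreases the first term if it changes $u$. This proves (a). For $u\in[0,1]^V$ we have $|E_f(u)-E_{f'}(u)|\leq\lVert f-f'\rVert_\infty$, which gives (b).

As for (c), copying the pixels of a coarse image preserves its energy. Conversely, given a fine image $u$ and $(a,b)\in[L]^2$, put $u^{ab}(i,j)=u(L(i-1)+a,L(j-1)+b)$. The average of the fidelity terms of these coarse images is the fidelity term of $u$. By subadditivity, the sum of $\Phi(|D_eu^{ab}|)$ over horizontal edges is at most the corresponding sum for $u$ over the rows congruent to $b$ modulo $L$. The same holds for vertical edges and columns. Hence the average energy of the $u^{ab}$ is at most the energy of $u$. \hfill$\square$

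\section{Sparsity Analysis}

In this section $\Phi$ is $\kappa$-concave, $f\in[0,1]^V$, and $u$ is a global minimizer of (\ref{model}). Put
\begin{align}
\mu=\kappa\lambda,\qquad K=1+\lceil 2\mu^{-2}\rceil. \label{K}
\end{align}

\subsection{Global Sparsity}

\begin{lemma}\label{lem:regions}
The image $u$ has at most $n/(2\mu)$ jumps, at most $K$ regions, and at most $3K$ pairs of adjacent regions.
\end{lemma}

{\bf Proof.} Let $R$ be a region. Every edge of $\partial R$ is a jump, so $t\mapsto E_f(u+t1_R)$ is $C^2$ near $0$. Its second derivative at $0$ is nonnegative, which gives
\begin{align}
\mu n|\partial R|\leq\lambda n\sum_{e\in\partial R}|\Phi''(|D_eu|)|\leq|R|. \label{second}
\end{align}
Summing over the regions proves the first claim.

Suppose that $|R|\leq n^2/2$. If $R$ contains no full row or column, and meets $a$ rows and $b$ columns, then $|\partial R|\geq a+b\geq2\sqrt{|R|}$. If $R$ contains a full row, then it meets every column and fills at most half of them, so $|\partial R|\geq n/2$. The case of a full column is symmetric. In all cases $|\partial R|\geq\sqrt{|R|/2}$, and (\ref{second}) yields $|R|\geq\mu^2n^2/2$. At most one region has more than $n^2/2$ pixels, so there are at most $K$ regions. Their adjacency graph is a minor of the grid. It is therefore planar and has at most $3K$ edges. \hfill$\square$

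\medskip
\noindent{\bf Remark.} For a penalty of any shape $p$, the second inequality in (\ref{second}) shows that the sum of $|D_eu|^{p-1}$ over the jumps is at most $n/(2c_1\lambda)$. This bounds the number of jumps when $p\leq1$. When $p>1$ it leaves room for many small jumps, and Section 5 uses them.

\subsection{Sparsity in Every Rectangle}
Lemma \ref{lem:regions} alone would allow the jumps to fill a square of side about $\sqrt n$. The next lemma excludes such concentration, however small the jumps are.

\begin{lemma}\label{lem:density}
Let $Q\subset V$ be a rectangle whose longer side has $r$ pixels. At most $18Kr$ jumps of $u$ have both ends in $Q$.
\end{lemma}

{\bf Proof.} If $r>\mu n$, the total number of jumps is at most $n/(2\mu)\leq r/(2\mu^2)\leq Kr$. So let $r\leq\mu n$. Fix two adjacent regions, with values $a$ and $a+t$ where $t>0$. Let $N$ be the number of edges in $Q$ that join them. Define
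\[
\psi(s)=s-\min\{(s-a)_+,t\},
\]
and let $u'$ equal $\psi(u)$ on $Q$ and $u$ elsewhere. Then $u'\in[0,1]^V$ and $\lVert u'-u\rVert_\infty\leq t$.

Since $\psi$ is $1$-Lipschitz, no difference inside $Q$ increases in absolute value, and the $N$ chosen jumps disappear. At most $4r$ edges leave $Q$, and by subadditivity the penalty on each increases by at most $\Phi(t)$. The fidelity term increases by at most $r^2t/n^2$. Minimality gives
\[
\frac{\lambda}{n}(N-4r)\Phi(t)\leq\frac{r^2t}{n^2}.
\]
We have $\Phi'(s)\geq\kappa(1-s)$ on $(0,1]$, so $\Phi(t)\geq\Phi(1)t\geq\kappa t/2$. Hence $N\leq4r+2r^2/(\mu n)\leq6r$. Summing over the at most $3K$ adjacent pairs finishes the proof. \hfill$\square$

\section{Algorithm}

The algorithm first lists candidate segmentations and then optimizes the grey values on each of them.

\subsection{Listing the Segmentations}
Let $f$ have depth $H$. A \emph{side} of a rectangle $Q$ is its top row, bottom row, left column or right column. A side is \emph{exposed} if $V$ has pixels beyond it. In particular, $V$ has no exposed side. The \emph{signature} of a labeling $\ell:Q\to[K]$ consists of its restrictions to the exposed sides, together with the numbers
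\[
N_i=|\ell^{-1}(i)|,\qquad F_i=\sum_{x\in\ell^{-1}(i)}f_x,\qquad L_{ij}=\#\{\text{edges in $Q$ joining labels $i$ and $j$}\}\quad(i<j).
\]
If $Q=V$ and $c\in[0,1]^K$, the image $c\circ\ell$, which takes the value $c_i$ on $\ell^{-1}(i)$, has energy
\begin{align}
E_f(c\circ\ell)=\frac{1}{2n^2}\Big(\lVert f\rVert_2^2+\sum_i(N_ic_i^2-2F_ic_i)\Big)+\frac{\lambda}{n}\sum_{i<j}L_{ij}\Phi(|c_i-c_j|). \label{reduced}
\end{align}
This depends on $\ell$ only through its signature.

Call a signature \emph{admissible} if the label changes at most $54K$ times along each exposed side and at most $3K$ of the $L_{ij}$ are nonzero. For a given $Q$, the number of admissible signatures is at most
\begin{align}
\big(K(nK)^{54K}\big)^4\,(n^2+1)^K\,(Hn^2+1)^K\,(2K^2n^2)^{3K}=(nHK)^{O(K)}. \label{count}
\end{align}

Suppose that a horizontal or vertical cut divides $Q$ into rectangles $Q_1$ and $Q_2$. The two sides facing the cut are exposed, and every exposed side of $Q$ is a union of exposed sides of $Q_1$ and $Q_2$. Thus the signature of a labeling of $Q$ is determined by the signatures of its two restrictions.

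\medskip
\noindent{\bf Algorithm 1.} Input: $f$ and $K$. Each rectangle $Q$ receives a list $\mathcal{L}(Q)$ of labelings.
\begin{enumerate}
\item If $Q$ is a single pixel, let $\mathcal{L}(Q)$ contain its $K$ labelings.
\item Treat the other rectangles in order of increasing area. For each cut of $Q$ into $Q_1$ and $Q_2$, join every member of $\mathcal{L}(Q_1)$ with every member of $\mathcal{L}(Q_2)$. Keep in $\mathcal{L}(Q)$ one labeling for each admissible signature that occurs.
\item Output $\mathcal{L}(V)$.
\end{enumerate}

\begin{proposition}\label{prop:list}
Algorithm 1 runs in time $(nHK)^{O(K)}$. If $\Phi$ is $\kappa$-concave and $K$ is given by (\ref{K}), then $c\circ\ell$ is an exact global minimizer of (\ref{model}) for some $\ell\in\mathcal{L}(V)$ and some $c\in[0,1]^K$.
\end{proposition}

{\bf Proof.} There are at most $n^4$ rectangles, each with at most $2n$ cuts, so the running time follows from (\ref{count}).

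Let $u$ be a global minimizer. By Lemma \ref{lem:regions} we can write $u=c\circ\ell^*$, where $\ell^*:V\to[K]$ numbers the regions of $u$. The label changes exactly across the jumps. On every rectangle, at most $3K$ of the numbers $L_{ij}$ of $\ell^*$ are nonzero.

We show by induction on the area that, whenever $\ell^*|_Q$ has an admissible signature, this signature occurs in $\mathcal{L}(Q)$. This is clear for a single pixel. Otherwise, by symmetry, assume that $Q$ has $r\geq2$ columns and at most $r$ rows. It contains $\lfloor r/2\rfloor\geq r/3$ disjoint pairs of adjacent columns. By Lemma \ref{lem:density}, one pair contains at most $54K$ jumps. Cut $Q$ between these two columns into $Q_1$ and $Q_2$.

Each exposed side of $Q_1$ or $Q_2$ is one of the two columns or a part of an exposed side of $Q$. Hence both restrictions of $\ell^*$ have admissible signatures. By induction these signatures occur in $\mathcal{L}(Q_1)$ and $\mathcal{L}(Q_2)$. Joining their representatives gives a labeling with the signature of $\ell^*|_Q$, which completes the induction.

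The signature of $\ell^*$ on $V$ is admissible, so some $\ell\in\mathcal{L}(V)$ has it. By (\ref{reduced}), $E_f(c\circ\ell)=E_f(u)$. \hfill$\square$

\medskip
\noindent{\bf Remark.} Algorithm 1 never evaluates the penalty. A single list serves all pairs $(\Phi,\lambda)$ for which $\kappa\lambda$ is above a given bound.

\subsection{Computing the Grey Values}
We use the following theorem of Renegar \cite{renegar}. Consider a system of $s$ polynomial equations and inequalities in $k$ real variables, of degree at most $d$ where $d\geq2$, with integer coefficients of at most $L$ bits. Its solvability can be decided in $L^{O(1)}(sd)^{O(k)}$ bit operations.

\begin{theorem}\label{thm:alg}
Fix an effective $\kappa$-concave penalty and a rational $\lambda>0$, and let $K$ be given by (\ref{K}). There is a deterministic algorithm that, given an $n\times n$ image $f$ of depth $H$ and $\varepsilon\in(0,1/4)$, returns a rational image $\hat u\in[0,1]^V$ with
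\[
E_f(\hat u)\leq E^*(f)+\varepsilon
\]
in $(nHK\log(1/\varepsilon))^{O(K)}$ bit operations.
\end{theorem}

{\bf Proof.} Run Algorithm 1. Compute the polynomial $P$ of Definition 2 for $\eta=\varepsilon/(16(1+\lambda)n)$. For each $\ell\in\mathcal{L}(V)$ and each pair with $L_{ij}\neq0$, introduce a variable $s_{ij}\in[0,1]$ subject to $s_{ij}^{2b}=(c_i-c_j)^2$. Replace $\Phi(|c_i-c_j|)$ by $P(s_{ij})$ in (\ref{reduced}). The result is a polynomial $\tilde E_\ell$ in at most $4K$ variables. On the feasible set it differs from $E_f(c\circ\ell)$ by at most $2\lambda n\eta\leq\varepsilon/8$.

By Renegar's theorem and bisection, find $\vartheta_\ell$ with $\min\tilde E_\ell\leq\vartheta_\ell\leq\min\tilde E_\ell+\varepsilon/8$. Select the labeling with the smallest $\vartheta_\ell$. By Proposition \ref{prop:list}, every feasible point with $\tilde E_\ell\leq\vartheta_\ell$ satisfies $E_f(c\circ\ell)\leq E^*(f)+3\varepsilon/8$.

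Next bisect the ranges of the $c_i$, always retaining a box that contains such a point. This yields a rational $\hat c\in[0,1]^K$ within $\eta'$ of such a point $c$ in each coordinate. Choose $\eta'\leq\varepsilon/8$ so that $(2\eta')^{1/b}\max_{[0,1]}|P'|\leq\eta$. Then $\log(1/\eta')$ can be taken polynomial in $\log(1/\eta)$, and $\Phi(2\eta')\leq3\eta$. By subadditivity,
\[
E_f(\hat c\circ\ell)\leq E_f(c\circ\ell)+\eta'+6\lambda n\eta\leq E^*(f)+\varepsilon .
\]
For each labeling, the degrees, the bit lengths and the number of bisection steps are polynomial in $K$ and $\log(nH/\varepsilon)$. The stated running time follows. \hfill$\square$

\medskip
\noindent{\bf Remark.} Data of arbitrary precision can first be rounded to depth $\lceil1/\varepsilon\rceil$. This changes $E_f$ by at most $\varepsilon$ on $[0,1]^V$ and gives a running time polynomial in $n$ and $1/\varepsilon$.

\section{Hardness Analysis}

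We will choose $f$ so that every minimizer is a monotone staircase with very small steps. The plateaus are separated by thin strips, and concavity makes each strip join one of its two neighbouring plateaus. These binary choices interact at the points where strips meet.

\subsection{A Discrete Problem}
Consider \emph{cells} $X=(i,j)$ with $0\leq i,j\leq2m$, ordered coordinatewise. A cell is a \emph{block} if $i$ and $j$ are even, a \emph{junction} if both are odd, and a \emph{strip} otherwise. Put $v^0_X=(i+j)/2$.

A \emph{configuration} is a nondecreasing integer array $y$ on the cells that equals $v^0$ on the blocks. Thus a strip $S$ takes one of the values $v_S^0\pm\frac12$. A junction $Z$ takes a value $v_Z^0+x$ with $x\in\{-1,0,1\}$. For a strip $S$ adjacent to $Z$, let $w_{ZS}=2$ if $S$ is above or below $Z$, and $w_{ZS}=1$ otherwise. Given coefficients $a_X$ that vanish on blocks, define
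\begin{align}
\mathcal{G}(y)=\sum_Xa_Xy_X-\sum_{Z\sim S}w_{ZS}\,1_{\{|y_Z-y_S|=2\}},\qquad\mathcal{G}^*=\min_y\mathcal{G}(y). \label{G}
\end{align}

\begin{lemma}\label{lem:spin}
Computing $\mathcal{G}^*$ is NP-hard, even if all $a_X$ belong to $\frac12\mathbb{Z}$ and are bounded by an absolute constant.
\end{lemma}

{\bf Proof.} View the junctions as the sites $z$ of an $m\times m$ grid, and write $z^{\rightarrow}$ and $z^{\uparrow}$ for the right and upper neighbours of $z$. At a junction, let $\bw,\bs\in\{0,1\}$ indicate that the west and south strips take their lower values. Let $\be,\bn\in\{0,1\}$ indicate that the east and north strips take their upper values. Then $\be_z=1-\bw_{z^\rightarrow}$ and $\bn_z=1-\bs_{z^\uparrow}$. The coefficients of the strips allow us to add any linear function of these bits, up to a known constant.

The choice $x=-1$ is allowed exactly when $\bw=\bs=1$, and $x=1$ exactly when $\be=\bn=1$. The choice $x=0$ is always allowed. After minimizing over $x$ and omitting a constant, a junction with coefficient $a$ contributes
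\[
\min\{0,\ -\bw\bs(a+\be+2\bn),\ \be\bn(a-\bw-2\bs)\}.
\]
For $a\geq3$ this equals $-\bw\bs(a+\be+2\bn)$. For $a=0$ and $\bs=\bn=1$ it equals $\bw\be-2\bw-2\be$.

Let $\Lambda$ be a large integer. We use three types of sites.
\begin{itemize}
\item An \emph{idle} site has $a=3$ and the added term $\Lambda(\bw+\bs)$.
\item A \emph{plain} site has $a=2\Lambda$ and the added term $\Lambda(\bw+\bs)$. Its total is $\Lambda|\bw-\bs|-\bw\bs(\be+2\bn)$.
\item A \emph{twisted} site has $a=0$ and the added term $\Lambda(1-\bs)$.
\end{itemize}
All border sites will be idle, and so will the sites directly above and below a twisted site. The further linear terms added below have absolutely bounded coefficients. The terms containing $\Lambda$ involve disjoint sets of bits, and changing one bit changes the other terms by a bounded amount. Hence, for a large absolute constant $\Lambda$, all terms containing $\Lambda$ vanish at a minimum.

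Put $\tau_z=\bw_z$. An idle site then has $\tau_z=0$ and contributes nothing. Up to affine terms, a plain site contributes $\tau_z\tau_{z^\rightarrow}+2\tau_z\tau_{z^\uparrow}$, and a twisted site contributes $-\tau_z\tau_{z^\rightarrow}$. For bits we have
\[
\tau\tau'=\tfrac121_{\{\tau=\tau'\}}+\tfrac12(\tau+\tau'-1),\qquad-\tau\tau'=\tfrac121_{\{\tau\neq\tau'\}}-\tfrac12(\tau+\tau').
\]
We cancel all affine terms. Adjacent non-idle sites then pay as follows. A vertical pair pays $1$ if its bits agree. A horizontal pair whose left site is plain pays $\frac12$ if its bits agree. A horizontal pair whose left site is twisted pays $\frac12$ if its bits differ.

It is NP-hard to compute the independence number $\mathrm{ind}(G)$ of a planar graph $G$ of maximum degree $3$ \cite{gj}. Such a graph can be drawn in polynomial time in a grid of polynomial size, with its edges represented by internally disjoint grid paths \cite{tt}. Scale the drawing by $10$. In each entirely vertical path, choose one scaled unit segment, say from $(0,0)$ to $(0,10)$ after translation. Replace its part from $(0,4)$ to $(0,6)$ by the detour through $(4,4)$ and $(4,6)$.

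The drawing is now an induced subgraph of the grid. Every path has even length and contains an interior site whose two neighbours on the path are horizontal. Make one such site on each path twisted, all other sites of the drawing plain, and all remaining sites idle. Add an idle border.

On each path, an odd number of pairs prefer different bits. The least cost of a path with ends $z,z'$ is therefore $0$ if $\tau_z\neq\tau_{z'}$. Otherwise it is $\frac12$, since some pair must pay and we can arrange that only one horizontal pair does. Finally, add $\frac12(\tau_z+\tau_{z'}-1)$ for each edge $zz'$ of $G$, and $-\frac12\tau_z$ for each vertex $z$ of $G$. Up to a known constant, $\mathcal{G}^*$ equals
\[
\min_\tau\Big(\sum_{zz'\text{ edge of }G}\tau_z\tau_{z'}-\frac12\sum_{z\text{ vertex of }G}\tau_z\Big)=-\frac12\,\mathrm{ind}(G).
\]
The equality holds because switching off one end of an edge with $\tau_z=\tau_{z'}=1$ lowers the objective. \hfill$\square$

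\subsection{An Error Bound for Staircases}
We now realize the cells as sets of pixels. Let $n\geq100m$. In each coordinate direction, divide $[n]$ into consecutive intervals numbered $0,\dots,2m$. The odd-numbered intervals have length $2$ in the horizontal direction and length $1$ in the vertical direction. The even-numbered intervals have length at least $n/(4m)$, and the first and last have length at least $n/4$. Cells are products of these intervals. A junction $Z$ is joined to an adjacent strip $S$ by exactly $w_{ZS}$ edges. Let $\mathcal{C}$ be the set of images that are constant on cells and nondecreasing in both directions.

In either direction, call $k$ a \emph{break} if $k$ and $k+1$ belong to different intervals. Let $d_k$ be the distance from $k$ to the nearest break. Put $\zeta_k=1-d_k/n$ from the first break to the last, and extend $\zeta$ affinely on both ends to $\zeta_0=\zeta_n=0$. Then
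\[
0\leq\zeta_k\leq1-d_k/n,\qquad|\zeta_k-\zeta_{k-1}|\leq4/n,\qquad\zeta_k=1\ \text{at breaks}.
\]
An edge $e$ that joins the coordinates $k$ and $k+1$ in its own direction receives $\zeta_e=\zeta_k$ and $d_e=d_k$. Summation by parts gives an image $g$ with $\lVert g\rVert_\infty\leq8$ such that
\begin{align}
\langle g,v\rangle=n\sum_e\zeta_eD_ev\qquad\text{for all }v. \label{g}
\end{align}
Define $\Pi(v)=\sum_e(|D_ev|-\zeta_eD_ev)$. This function vanishes on $\mathcal{C}$, and
\begin{align}
\Pi(v)\geq\frac1n\sum_ed_e|D_ev|,\qquad\Pi(v)\geq\sum_e(D_ev)_-. \label{Pi}
\end{align}

\begin{lemma}\label{lem:hoffman}
For every image $v$ there is $v'\in\mathcal{C}$ with $\lVert v'\rVert_\infty\leq\lVert v\rVert_\infty$ and $\lVert v-v'\rVert_1\leq16mn\,\Pi(v)$.
\end{lemma}

{\bf Proof.} Write $\Pi=\Pi(v)$, and let $\bar v$ be obtained by averaging $v$ over each cell. Decomposing a sequence $x_1,\dots,x_l$ with mean $\bar x$ into steps gives
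\begin{align}
\sum_{i=1}^l|x_i-\bar x|\leq\sum_{k=1}^{l-1}\frac{2k(l-k)}{l}|x_{k+1}-x_k|. \label{poincare}
\end{align}
Within one of our intervals, the coefficient of an edge $e$ in (\ref{poincare}) is at most $2d_e$. Averaging in one direction is a contraction in $\ell_1$. Hence (\ref{poincare}), applied in both directions, and (\ref{Pi}) give $\lVert v-\bar v\rVert_1\leq2n\Pi$.

Let $X=I\times J$ and $X'=I'\times J$ be cells with $X\leq X'$. In each row, the mean over $I$ exceeds the mean over $I'$ by at most the sum of $(D_ev)_-$ along that row. Thus $\bar v_X-\bar v_{X'}\leq\Pi/|J|$. Combining one horizontal and one vertical comparison, we obtain for all $X\leq X'$ that
\[
\bar v_X-\bar v_{X'}\leq2\Pi,\qquad\text{and}\qquad\bar v_X-\bar v_{X'}\leq8m\Pi/n\quad\text{if both are blocks}.
\]
With $B$ and $B'$ ranging over blocks, define
\[
\tilde v_B=\max_{B'\leq B}\bar v_{B'},\qquad v'_X=\min\Big\{\max_{X'\leq X}\bar v_{X'},\ \min_{B\geq X}\tilde v_B\Big\}.
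\]
Then $v'\in\mathcal{C}$, $\lVert v'\rVert_\infty\leq\lVert v\rVert_\infty$, and $|v'_X-\bar v_X|\leq2\Pi$ on every cell. On a block, $v'_B=\tilde v_B$ is within $8m\Pi/n$ of $\bar v_B$. At most $3mn$ pixels lie outside the blocks, so $\lVert v'-\bar v\rVert_1\leq8mn\Pi+6mn\Pi$. \hfill$\square$

\subsection{The Reduction}
Let $\Phi$ have shape $p$, and put
\begin{align}
\lambda_0=\min\Big\{\frac1{32},\frac{p}{2^{p+4}c_2}\Big\},\qquad\beta=\lceil8p\rceil+30. \label{lambda0}
\end{align}
For a small step height $\delta>0$, define
\[
\gamma=2\Phi(\delta)-\Phi(2\delta),\qquad\varphi(t)=\frac{\Phi(\delta t)-\Phi'(\delta)\delta t}{\gamma},\qquad\rho=\frac{\delta^2}{\lambda n\gamma}.
\]
Since $\gamma=-\int_0^\delta\int_0^\delta\Phi''(s+t)\,ds\,dt$, condition (\ref{shape}) gives $\gamma\asymp\delta^{p+1}$. Moreover,
\begin{align}
\varphi(0)=0,\qquad\varphi'(1)=0,\qquad2\varphi(1)-\varphi(2)=1,\qquad-\varphi''(t)\asymp t^{p-1}\quad(0<t\leq1/\delta). \label{phi}
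\end{align}
In particular, $|\varphi'(t)|=O(1+t^p)$ on this range. We assume that the parameters satisfy
\begin{align}
\rho\asymp m^{-7},\qquad n\geq m^\beta,\qquad\delta\leq m^{-\beta},\qquad n\delta^p\leq m^{-\beta},\qquad\lambda\leq\lambda_0\delta^{(1-p)_+}. \label{param}
\end{align}
Below, $c$, $C$ and the implied constants depend only on $\Phi$ and on the constants in $\rho\asymp m^{-7}$. We always take $m$ sufficiently large.

Let $(a_X)$ be an instance as in Lemma \ref{lem:spin}. Let $\mathcal{J}$ be the set of edges between junctions and strips. There is an image $\xi$, constant on cells and zero on blocks, with $\lVert\xi\rVert_\infty\leq C$ and
\[
\langle\xi,v\rangle=\sum_Xa_Xv_X-\varphi(1)\sum_{e\in\mathcal{J}}D_ev\qquad\text{for all }v\in\mathcal{C}.
\]
It is obtained by spreading the coefficient of $v_X$ evenly over $X$. The input image is
\begin{align}
f=\tfrac12+\lambda\Phi'(\delta)\,g+\delta\,(v^0-\xi/\rho). \label{data}
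\end{align}
The last term has maximum norm $\Delta\leq C\delta m^7$, and the middle term is at most $1/4$ in absolute value. Hence $f\in[0,1]^V$. Expanding the square and using (\ref{g}), we obtain the exact identity
\begin{align}
\frac{n}{\lambda\gamma}\Big(E_f\big(\tfrac12+\delta v\big)-E_0\Big)&=\mathcal{F}(v)+\frac{\delta\Phi'(\delta)}{\gamma}\,\Pi(v), \label{identity}\\
\mathcal{F}(v)&:=\frac\rho2\lVert v-v^0\rVert_2^2+\langle\xi,v\rangle+\sum_e\varphi(|D_ev|). \nonumber
\end{align}
The constant $E_0$ is found by setting $v=0$.

\begin{lemma}\label{lem:staircase}
Assume (\ref{param}). If $u=\frac12+\delta v$ is a global minimizer of $E_f$, then $\lVert v\rVert_\infty\leq m^8$ and $v\in\mathcal{C}$.
\end{lemma}

{\bf Proof.} Let $\omega=\lVert u-\frac12\rVert_\infty\leq\frac12$. For the first claim we may assume that $\omega\geq\delta$. Suppose that $\max u=\frac12+\omega$, and let $U$ be the set where the maximum is attained. The case $\min u=\frac12-\omega$ is identical with the signs reversed.

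The derivative of $E_f(u+t1_U)$ vanishes at $t=0$. Also, $|\langle g,1_U\rangle|\leq n|\partial U|$ by (\ref{g}). Therefore
\[
0=\sum_{x\in U}(u_x-f_x)+\lambda n\sum_{e\in\partial U}\Phi'(|D_eu|)\geq|U|(\omega-\Delta)-\lambda\big(1-\Phi'(2\omega)\big)|\langle g,1_U\rangle|.
\]
It follows that $\omega\leq\Delta+8\lambda c_2(2\omega)^p/p$. The last condition in (\ref{param}) and $\delta\leq\omega\leq1$ give $\lambda\omega^p\leq\lambda_0\omega$. By (\ref{lambda0}), $\omega\leq\Delta+\omega/2$. Thus $\lVert v\rVert_\infty\leq2\Delta/\delta\leq m^8$.

On the set $\{\lVert v\rVert_\infty\leq m^8\}$, the function $\mathcal{F}$ is $Cm^{8p+8}$-Lipschitz in the $\ell_1$-norm. Compare $v$ with the image $v'$ of Lemma \ref{lem:hoffman}. Minimality and (\ref{identity}) give
\[
\frac{\delta\Phi'(\delta)}{\gamma}\,\Pi(v)\leq\mathcal{F}(v')-\mathcal{F}(v)\leq Cm^{8p+9}n\,\Pi(v).
\]
The coefficient on the left is at least $c\delta^{-p}\geq cm^\beta n$. Hence $\Pi(v)=0$, and $v=v'\in\mathcal{C}$. \hfill$\square$

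\medskip
A strip $S$ has a length $l_S\in[n/(4m),n]$ and a width $h_S\in\{1,2\}$. Put
\[
\mathcal{F}_0=\sum_Sl_S\big(\varphi(1)+\rho h_S/8\big).
\]

\begin{lemma}\label{lem:value}
Assume (\ref{param}). Then
\[
\frac{n}{\lambda\gamma}\big(E^*(f)-E_0\big)=\mathcal{F}_0+\mathcal{G}^*+O(1/m).
\]
\end{lemma}

{\bf Proof.} Each strip $S$ lies between two blocks $S^-\leq S^+$. For $v\in\mathcal{C}$, jumps occur only between a strip and a block or a junction. Hence
\begin{align}
\mathcal{F}(v)=\frac\rho2\sum_B|B|(v_B-v_B^0)^2+\sum_Sl_ST_S(v)+\mathcal{R}(v)+\rho\sum_Z(v_Z-v_Z^0)^2, \label{split}
\end{align}
where
\begin{align*}
T_S(v)&=\frac{\rho h_S}{2}(v_S-v_S^0)^2+\varphi(v_S-v_{S^-})+\varphi(v_{S^+}-v_S),\\
\mathcal{R}(v)&=\sum_Xa_Xv_X+\sum_{e\in\mathcal{J}}\big(\varphi(D_ev)-\varphi(1)D_ev\big).
\end{align*}
For a configuration $y$, (\ref{phi}) gives $T_S(y)=\varphi(1)+\rho h_S/8$ and $\mathcal{R}(y)=\mathcal{G}(y)$. An optimal configuration therefore satisfies $\mathcal{F}(y)\leq\mathcal{F}_0+\mathcal{G}^*+\rho m^2$. This proves the upper bound.

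For the lower bound, let $v$ be as in Lemma \ref{lem:staircase} and put $\theta=\max_B|v_B-v_B^0|$. We treat the three kinds of cells in turn.

\emph{Blocks.} The first term of (\ref{split}) is at least $\rho n^2\theta^2/(32m^2)$. Since $\lVert v\rVert_\infty\leq m^8$, the other terms are $O(m^{8p+18}n)$, and so is the upper bound just obtained. Hence $\theta^2\leq Cm^{8p+27}/n$. In particular, $\theta\leq\frac14$.

\emph{Strips.} Put $t_S=v_{S^+}-v_{S^-}$ and $s_S=\min\{v_S-v_{S^-},v_{S^+}-v_S\}$. Then $|t_S-1|\leq2\theta\leq\frac12$ and $0\leq s_S\leq t_S/2$. Let $y_S$ be the value of $v^0$ on a block that attains this minimum, so that $|v_S-y_S|\leq s_S+\theta$.

The function $s\mapsto\varphi(s)+\varphi(t_S-s)-\varphi(t_S)$ is concave and vanishes at $0$. By (\ref{phi}) it is at least $c$ at $t_S/2$, so it is at least $cs_S$ at $s_S$. Since $\varphi'(1)=0$, we have $\varphi(t_S)\geq\varphi(1)-C\theta^2$. Since $|y_S-v_S^0|=\frac12$, we also have $(v_S-v_S^0)^2\geq\frac14-|v_S-y_S|$. As $\rho$ is small, these estimates give
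\begin{align}
T_S(v)\geq\varphi(1)+\rho h_S/8+cs_S-\rho\theta-C\theta^2. \label{strips}
\end{align}

\emph{Junctions.} Replace the block values by $v^0$ and the strip values by $y_S$. The values of a junction $Z$ that are compatible with monotonicity now form an interval with integer ends, which contains $v_Z^0$. The distance from $v_Z$ to this interval is at most $\theta+\max_{S\sim Z}s_S$. Move $v_Z$ to the nearest point of the interval. Before and after these changes, all differences on $\mathcal{J}$ lie in $[0,3]$, where $\varphi$ is $C$-Lipschitz. Next, $\mathcal{R}$ is concave in the value of $Z$ on the interval, so we can move this value to an end without increasing $\mathcal{R}$. The result is a configuration. Consequently,
\begin{align}
\mathcal{R}(v)\geq\mathcal{G}^*-C\sum_Ss_S-Cm^2\theta. \label{junctions}
\end{align}

Insert (\ref{strips}) and (\ref{junctions}) into (\ref{split}). The total coefficient of each $s_S$ is positive, because $l_S\geq n/(4m)$. There are $O(m^2)$ strips, and $\rho n\geq cm^{\beta-7}$. Hence
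\begin{align*}
\mathcal{F}(v)-\mathcal{F}_0-\mathcal{G}^*&\geq\Big(\frac{\rho n^2}{32m^2}-Cm^2n\Big)\theta^2-Cm^2(\rho n+1)\theta\\
&\geq\frac{\rho n^2}{64m^2}\theta^2-Cm^2\rho n\theta\ \geq\ -Cm^6\rho .
\end{align*}
Since $\rho\asymp m^{-7}$, this is the required lower bound. \hfill$\square$

\medskip
It remains to choose the parameters. This is the step that requires $p>1$ when $\lambda$ is fixed.

\begin{theorem}\label{thm:hard}
Fix an effective penalty of rational shape $p$, and fix $\alpha>0$. Consider the problem of computing $E^*(f)$ to within $n^{-\alpha}$ for $n\times n$ images of depth at most $n^\alpha$.
\begin{enumerate}[(a)]
\item If $p>1$, this problem is NP-hard for every fixed rational $\lambda\in(0,\lambda_0]$.
\item If $p\leq1$, it is NP-hard when a rational $\lambda\in[n^{-\alpha},1]$ is part of the input.
\end{enumerate}
\end{theorem}

{\bf Proof.} Take an instance from the proof of Lemma \ref{lem:spin}. By adding idle sites we can make $m$ as large as required. Recall that $\rho\asymp\delta^{1-p}/(\lambda n)$.

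For (a), let $n=m^{\beta'}$, and let $\delta$ be a power of $\frac12$ with $\delta^{p-1}\asymp m^7/n$. Then $\rho\asymp m^{-7}$ and $n\delta^p\asymp m^7\delta$. Since $p>1$, all of (\ref{param}) holds for a sufficiently large constant integer $\beta'$.

For (b), let $n=m^\beta$, and let $\delta$ be the largest power of $\frac12$ with $\delta^p\leq m^{-2\beta}$. Let $\lambda$ be a power of $\frac12$ with $\lambda\asymp m^7\delta^{1-p}/n$. Again (\ref{param}) holds.

In both cases $n$, $1/\delta$, $1/\lambda$ and $1/\gamma$ are polynomially bounded in $m$. The values $\Phi(\delta)$ and $\Phi(2\delta)$ can be computed to any inverse polynomial accuracy in polynomial time. By (\ref{shape}), a difference quotient does the same for $\Phi'(\delta)$. Hence $f$, $E_0$ and $\mathcal{F}_0$ can be computed to such accuracy.

Choose a polynomially bounded integer $H\geq32n/(\lambda\gamma)$, and compute an image $f'$ of depth $H$ with $\lVert f'-f\rVert_\infty\leq1/H$. By Proposition \ref{prop:basic}(b) and Lemma \ref{lem:value}, an approximation of $E^*(f')$ to within $1/H$ determines $\mathcal{G}^*$ to within $\frac18$ for large $m$. Since $\mathcal{G}^*\in\frac12\mathbb{Z}$, it determines $\mathcal{G}^*$ exactly.

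Finally, refine $f'$ as in Proposition \ref{prop:basic}(c) to a polynomially bounded side length $n'$ with $(n')^\alpha\geq\max\{H,1/\lambda\}$. The minimum and the depth are unchanged, and the theorem follows. \hfill$\square$

\medskip
Theorems \ref{thm:alg} and \ref{thm:hard} give the threshold for the GERF family.

\begin{corollary}
Assume $\mathrm{P}\neq\mathrm{NP}$. Fix rationals $p,\sigma>0$ and $0<\lambda\leq\min\{1/32,\,\sigma^p/2^{p+4}\}$. An $\varepsilon$-minimizer of (\ref{model}) with $\Phi=\Phi_{p,\sigma}$ can be computed in time polynomial in $n$, $H$ and $\log(1/\varepsilon)$ if and only if $p\leq1$. The same equivalence holds with $1/\varepsilon$ in place of $\log(1/\varepsilon)$.
\end{corollary}

\noindent{\bf Remark.} Some upper bound on $\lambda$ is necessary in Theorem \ref{thm:hard}(a). Let $u\in[0,1]^V$ have mean $\bar u$. By (\ref{poincare}), $\lVert u-\bar u\rVert_1\leq\frac n2\sum_e|D_eu|$, and so
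\[
E_f(u)-E_f(\bar u)\geq\frac{\lambda\Phi(1)-1/2}{n}\sum_e|D_eu|.
\]
Thus a constant image is optimal when $\lambda\Phi(1)\geq\frac12$.

\medskip
\noindent{\bf Remark.} The accuracy $n^{-\alpha}$ in Theorem \ref{thm:hard}(a) cannot be replaced by a constant, unless $\mathrm{P}=\mathrm{NP}$. For any effective penalty and rational $\eta>0$, the penalty $\Phi(t)+\eta(1-e^{-t})$ is effective and $(\eta/3)$-concave. On $[0,1]$ it lies between $\Phi$ and $(1+\eta/\Phi(1))\Phi$. Since $E^*(f)\leq\frac18$, Theorem \ref{thm:alg} applied to this penalty achieves any fixed accuracy in polynomial time.

\section{Conclusion}
At a fixed regularization strength, the complexity of GERF denoising is decided by the curvature of the penalty at the origin. For $p\leq1$, minimizers have few jumps in every rectangle, and global minimization takes polynomial time. For $p>1$, staircases of small contrast can encode an NP-hard problem. The ETP and ERF penalties lie on opposite sides of this threshold.

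Our algorithm uses both the two-dimensional grid and the pixelwise fidelity term. The results do not decide the three-dimensional problem or the MRI problem of \cite{zhou}. They also do not cover penalties that are affine on part of the grey range, such as SCAD and capped $\ell_1$. It is open whether the degree of the polynomial in Theorem \ref{thm:alg} can be made independent of $\lambda$.

\end{document}
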